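# Optimal finite sample confidence sets of mode in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode of a unimodal distribution on $\mathbb R^d$ admits finite sample valid confidence sets, but how small they can be when $d$ is large has not been known. We determine the optimal size, with constants free of both $n$ and $d$. At the standard Gaussian the optimal radius is of order $d(d/n)^{1/4}$ for $4\le n\le d$, of order $d/\sqrt{\log(en/d)}$ for $d\le n\le e^d$, and of order $\sqrt d\,n^{-1/(d+4)}$ for $e^d\le n\le \exp(e^d)$. One procedure, valid for every star-unimodal distribution, attains all three rates. The lower bounds hold even if coverage is required only for log-concave densities. When $d$ and $n/d$ diverge we also find the exact constant; for subexponential $n$ the optimal radius is $(1+o(1))\,d/\sqrt{2\log(n/d)}$. For $n\le e^d$ we show that, in terms of volume, the Gaussian is least favourable among all isotropic log-concave distributions up to a constant factor. The rates extend to $\gamma$-unimodal distributions for every $\gamma\ge d$.

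## 1 Introduction and Motivation

Unimodality alone is enough for finite sample inference on the mode. Following Olshen and Savage (1970), a random vector $X\in\mathbb R^d$ is *$\gamma$-unimodal about $\theta$* if
$$X-\theta\overset{d}{=}U^{1/\gamma}Z,\qquad U\sim\mathrm{Uniform}(0,1)\text{ independent of }Z. \tag{1}$$
A density $f$ has this property if $r\mapsto r^{d-\gamma}f(\theta+ru)$ is non-increasing for every unit vector $u$. The classes grow with $\gamma$. The case $\gamma=d$ is star-unimodality, and it contains every log-concave density, with $\theta$ any maximiser. No bounded density is $\gamma$-unimodal for $\gamma<d$, so we take $\gamma\ge d$ throughout.

On the line, Lanke (1974) obtained a valid interval for the mode by enlarging the sample range, and Edelman (1990) obtained one from a single observation. Finite sample statements about the shape of a density were developed by Hengartner and Stark (1995) and Dümbgen and Walther (2008), and sequential ones by Wang and Ramdas (2026). Doss and Wellner (2019) and Deng, Han and Sen (2023) give asymptotic intervals under log-concavity. Paul and Kuchibhotla (2025) study finite sample valid sets whose width shrinks with $n$. They also give a valid set for the mode of a $\gamma$-unimodal distribution on $\mathbb R^d$, their method (M4), and leave the finite sample analysis of its size open.

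In a fixed dimension, the minimax rate for estimating the location of a quadratic peak is $n^{-1/(d+4)}$; see Tsybakov (1990), Seregin and Wellner (2010) and Arias-Castro, Qiao and Zheng (2022). Asymptotic inference on multivariate modes is treated by Genovese et al. (2016) and Eckle et al. (2018). These results do not track the dimension, and $n^{-1/(d+4)}$ stays of constant order until $n$ is exponential in $d$. We know of no earlier result on the optimal size of a confidence set for the mode below that sample size.

The answer in this range is quite different from the classical rate. Define
$$b=\begin{cases}(d/n)^{1/4},&n\le d,\\ \{\log(en/d)\}^{-1/2},&n>d,\end{cases}\qquad \psi=\begin{cases}d\,b,&n\le e^d,\\ \sqrt d\;n^{-1/(d+4)},&n>e^d,\end{cases} \tag{2}$$
and
$$\psi_\gamma=\psi+(\gamma-d)\,b+\sqrt{\gamma-d}. \tag{3}$$
We show that $\psi_\gamma$ is the optimal radius at $N(0,I_d)$. If $\log n=o(d)$, the whole sample lies within distance $(1+o(1))\sqrt d$ of the origin, while $\psi/\sqrt d\to\infty$. Every valid confidence set must then extend far beyond the data. The reason is that a log-concave density can have its peak at the tip of a long cone that carries almost no mass.

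A term $1/\sqrt{\log(n/d)}$ also appears for confidence sets for a Gaussian mean under an unknown amount of contamination (Diakonikolas, Gao, Kane and Luo, 2026, extending Luo and Gao, 2024). That work is the closest to ours in technique. It and one step of our lower bound both use distributions that are Gaussian except in a hidden direction (Diakonikolas, Kane and Stewart, 2017). Our model has no contamination, and the factor $d$ in (2) has a geometric source, described in Theorem 3.

### 1.1 Contributions and Organization

1. We construct a confidence set that is valid for all $\gamma$-unimodal distributions (Theorem 1). Its volume radius is $O(\psi_\gamma)$ at every isotropic log-concave distribution when $4\le n\le e^d$. Its radius is $O(\psi_\gamma)$ at every well-conditioned log-concave distribution when $4\le n\le\exp(e^d)$ (Theorem 2).
2. We show how to move the mode of a log-concave density to a distant point while keeping log-concavity and barely changing the distribution (Theorem 3). This gives matching lower bounds (Theorem 4). In particular, assuming log-concavity instead of star-unimodality does not improve the rate.
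3. We find the exact asymptotic radius at the Gaussian, including the whole transition at exponential sample sizes. For $n/d\to\infty$ and $\log n$ at most a small power of $d$, we find the exact minimax constant over all isotropic log-concave distributions (Theorem 5).

**Organization.** Section 2 contains the procedures and the theorems. Section 3 tabulates the sample sizes they imply, and Section 4 lists what remains open. All proofs are in the appendix.

## 2 Methods

Let $X_1,\dots,X_n$ be iid from $P$, with empirical measure $P_n$. Fix $\alpha\in(0,1/3)$. The letters $c,C$ denote positive constants that depend on $\alpha$ only and may change from line to line.

**Definition 1.** A jointly measurable random set $\widehat{\mathrm{CS}}\subset\mathbb R^d$ is *$\gamma$-valid* if $\mathbb P(\theta\in\widehat{\mathrm{CS}})\ge1-\alpha$ whenever $P$ is $\gamma$-unimodal about $\theta$. It is *LC-valid* if this holds whenever $P$ has a log-concave density maximised at $\theta$.

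Every $\gamma$-valid set is LC-valid. Requiring the maximiser to be unique does not change LC-validity: multiply the density by $e^{-t|x-\theta|}$, renormalise, and let $t\downarrow0$.

We write $B_R$ for the centred Euclidean ball of radius $R$, and
$$\operatorname{vrad}(A)=\{\operatorname{vol}(A)/\operatorname{vol}(B_1)\}^{1/d}$$
for the volume radius. A lower bound on the volume radius is also a lower bound on the radius of any ball containing $A$.

### 2.1 An affine equivariant confidence set using homotheties

Conditioning on $U\le s^\gamma$ in (1) shows that
$$P\big(\theta+s(A-\theta)\big)\ge s^\gamma P(A)\qquad\text{for all Borel }A\text{ and }0<s\le1. \tag{4}$$
Algorithm 1 keeps the points $\theta$ for which the data do not contradict (4) on halfspaces or ellipsoids.

> **Algorithm 1.** *Input:* the sample, $\gamma$ and $\alpha$.
>
> 1. Let $\mathcal A_1$ be the closed halfspaces and $\mathcal A_2$ the closed ellipsoids. With $v_1=d+1$ and $v_2=(d+1)(d+2)/2$, put
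> $$\varepsilon_j=2\sqrt{\frac{v_j\log(e+2en/v_j)+\log(16/\alpha)}{n}}.$$
> 2. Return the set $\widehat{\mathrm{CS}}{}^{(1)}_{n,\alpha}$ of all $\theta$ such that, for $j=1,2$, all $A\in\mathcal A_j$ and all $s\in(0,1]$,
> $$\sqrt{P_n(\theta+s(A-\theta))}\ \ge\ s^{\gamma/2}\sqrt{P_n(A)}-2\varepsilon_j.$$

### 2.2 A confidence set for fewer observations than dimensions

Algorithm 1 is uninformative when $n\le d$. There we use the two-observation case of Lanke's argument: the distances from two observations to the mode are rarely almost equal. As in (M4), the argument is applied to a norm of $X_i-\theta$. We apply it twice, the second time with a seminorm learned from the data.

> **Algorithm 2.** *Input:* the sample, $\gamma$ and $\alpha$. If $n<4$, return $\mathbb R^d$.
>
> 1. Put $k=\min\{\lfloor n/4\rfloor,d\}$ and $s=(1-\alpha/4)^{1/\gamma}$. Call a pair $(x,x')$ *separated about* $\vartheta$ if
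> $$\min\{|x-\vartheta|,|x'-\vartheta|\}\le s\max\{|x-\vartheta|,|x'-\vartheta|\}.$$
> 2. Let $M$ be the $k\times d$ matrix with rows $X_{2i-1}-X_{2i}$, $1\le i\le k$.
> 3. Return the set $\widehat{\mathrm{CS}}{}^{(2)}_{n,\alpha}$ of all $\theta$ satisfying both conditions below.
>    - At least $k/2$ of the pairs $(X_{2i-1},X_{2i})$, $1\le i\le k$, are separated about $\theta$.
>    - At least $k/2$ of the pairs $(MX_{2i-1},MX_{2i})$, $k<i\le2k$, are separated about $M\theta$.

Our confidence set is
$$\widehat{\mathrm{CS}}_{n,\alpha}=\widehat{\mathrm{CS}}{}^{(1)}_{n,\alpha/2}\cap\widehat{\mathrm{CS}}{}^{(2)}_{n,\alpha/2}.$$

**Theorem 1.** *For all $n,d\ge1$ and $\gamma\ge d$, the sets $\widehat{\mathrm{CS}}{}^{(1)}_{n,\alpha}$, $\widehat{\mathrm{CS}}{}^{(2)}_{n,\alpha}$ and $\widehat{\mathrm{CS}}_{n,\alpha}$ are $\gamma$-valid.*

No density or moment is assumed. The proof is in Section S.2.

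**Remark 1.** Algorithm 1 implies a multivariate form of Lanke's interval. Suppose $2\varepsilon_1<1$, let $K$ be the convex hull of the sample, and put $\lambda=\{(2\varepsilon_1)^{-2/\gamma}-1\}^{-1}$. If $\theta\notin(1+\lambda)K-\lambda K$, then for some $u$,
$$\langle u,\theta\rangle>(1+\lambda)\max_i\langle u,X_i\rangle-\lambda\min_i\langle u,X_i\rangle.$$
The halfspace $A=\{x:\langle u,x\rangle\ge\min_i\langle u,X_i\rangle\}$ contains the whole sample. For $s$ slightly above $\lambda/(1+\lambda)$, the set $\theta+s(A-\theta)$ contains none of it, so $\theta$ is rejected. Hence the polytope $(1+\lambda)K-\lambda K$ contains $\widehat{\mathrm{CS}}{}^{(1)}_{n,\alpha}$ and is itself $\gamma$-valid.

### 2.3 Size of the confidence set

**Theorem 2.** *Let $n\ge4$, $d\ge1$ and $\gamma\ge d$. Each of the following holds with probability at least $1-\alpha$.*

*(a) If $P$ has a log-concave density with covariance $\Sigma\preceq I$, then*
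$$\operatorname{vrad}(\widehat{\mathrm{CS}}_{n,\alpha})\le C\gamma\max\{b,d^{-1/2}\}.$$
*For $n\le e^d$ the right side is at most $C\psi_\gamma$.*

*(b) If $P$ has density $e^{-V}$ with $I\preceq\nabla^2V\preceq\kappa I$ and mode $\theta_0$, then*
$$\sup_{\theta\in\widehat{\mathrm{CS}}_{n,\alpha}}|\theta-\theta_0|\le C\sqrt\kappa\,(\log n)^{1/(d+4)}\,\psi_\gamma.$$

The factor $(\log n)^{1/(d+4)}$ is at most $e$ when $n\le\exp(e^d)$.

The middle regime has a simple explanation. By (4), if the mode is at a large distance $t$ in direction $u$, the upper tail of $\langle u,X\rangle$ cannot decay at an exponential rate much above $\gamma/t$. Uniformly in $u$, the data reveal these tails down to probability about $d/n$. At that depth a Gaussian tail decays at rate $\sqrt{2\log(n/d)}$. The proof is in Section S.3.

**Remark 2.** Method (M4) of Paul and Kuchibhotla (2025) keeps $\theta$ when a valid univariate procedure accepts $0$ as the mode of $|X_i-\theta|^\gamma$. It does not shrink at the Gaussian. For $X\sim N(0,I_d)$, the density of $|X-\theta|^d$ at $r^d$ is proportional to
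$$e^{-r^2/2}\sum_{j\ge0}\frac{(|\theta|^2r^2/2)^j}{j!\,d(d+2)\cdots(d+2j-2)}.$$
As a function of $r^2/2$, the series has logarithmic derivative at most $|\theta|^2/d$. So for $|\theta|\le\sqrt d$ the variable $|X-\theta|$ is $d$-unimodal, hence $\gamma$-unimodal, about $0$. Each such $\theta$ is therefore kept with probability at least $1-\alpha$, for every $n$ and every valid univariate procedure.

### 2.4 Lower bounds by moving the mode of a log-concave density

A density $e^{-V}$ decreases along rays from $\theta$ exactly when $\langle x-\theta,\nabla V(x)\rangle\ge0$ for all $x$. Under $e^{-V}$ this quantity has mean $d$, wherever $\theta$ is. In high dimensions it can therefore be positive with overwhelming probability even for very distant $\theta$. The next theorem shows that this is nearly enough to make $\theta$ the mode.

**Theorem 3.** *Let $X$ have density $f=e^{-V}$, where $V:\mathbb R^d\to\mathbb R$ is convex and continuously differentiable. Fix $\theta\in\mathbb R^d$ and $0<\eta\le1/2$, and put $S=\langle X-\theta,\nabla V(X)\rangle$. There is a log-concave density $g$, maximised at $\theta$, such that*
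$$\mathrm{TV}(f,g)\le6e^{-\eta^2d/12}+3\,\mathbb P(S\le\eta d)+\frac2d\,\mathbb E\max\{-S,0\}.$$

The proof, in Section S.4, truncates $V$ to its typical range and takes the convex hull of the epigraph with one point above $\theta$. For convex bodies, adjoining a point in this way underlies the illumination bodies of Werner (1994).

**Theorem 4.** *Let $n,d\ge1$ and $\gamma\ge d$. Each of the following bounds holds with probability at least $1-2\alpha$.*

*(a) Let $P=N(0,I_d)$. Every LC-valid set has $\operatorname{vrad}(\widehat{\mathrm{CS}})\ge c\psi$. Every $\gamma$-valid set has $\operatorname{vrad}(\widehat{\mathrm{CS}})\ge c\psi_\gamma$.*

*(b) Let $P$ have density $e^{-V}$ and covariance $\Sigma\preceq I$, where $V$ is convex and $\nabla V$ is $L$-Lipschitz. If $n\ge d^2$, every LC-valid set has $\operatorname{vrad}(\widehat{\mathrm{CS}})\ge cL^{-3/2}\psi$.*

These bounds hold at the given $P$, even for a procedure designed for that $P$. By Theorems 2(a) and 4(a), the minimax volume radius over isotropic log-concave distributions is of order $\psi_\gamma\asymp\gamma b$ for $4\le n\le e^d$. Part (b) shows that the phenomenon is not special to the Gaussian. The proof is in Section S.5.

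### 2.5 Sharp constants

Define a decreasing bijection $J:(0,\infty)\to(0,\infty)$ by
$$J(\rho)=z-\tfrac12\tanh z,\qquad\text{where }\sinh2z=2/\rho^2.$$
For $n>d$, let
$$R_{n,d}=\sqrt d\;J^{-1}\!\left(\frac{\log(n/d)}{d+4}\right).$$
Since $J(\rho)\sim1/(2\rho^2)$ as $\rho\to\infty$, we have $R_{n,d}\sim d/\sqrt{2\log(n/d)}$ when $\log n=o(d)$.

**Theorem 5.** *Let $\gamma=d\to\infty$, $n/d\to\infty$ and $\log\log n=o(d)$.*

*(a) If $P=N(0,I_d)$, then $\widehat{\mathrm{CS}}_{n,\alpha}\subset B_{(1+o(1))R_{n,d}}$ with probability at least $1-\alpha$.*

*(b) If $P=N(0,I_d)$, every $d$-valid set has volume radius at least $(1-o(1))R_{n,d}$ with probability at least $1-2\alpha$. If $\log n=o(d)$, the same holds for every LC-valid set.*

*(c) There is a universal $c_*>0$ with the following property. If $\log n\le d^{c_*}$, then, uniformly over log-concave $P$ with identity covariance,*
$$\operatorname{vrad}(\widehat{\mathrm{CS}}_{n,\alpha})\le(1+o(1))\frac{d}{\sqrt{2\log(n/d)}}\qquad\text{with probability at least }1-\alpha.$$

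In the range of part (c), the set $\widehat{\mathrm{CS}}_{n,\alpha}$ is thus minimax over isotropic log-concave distributions, including the constant. The function $J$ is the large deviation rate of the ball with diameter $[0,\theta]$, where $|\theta|=\rho\sqrt d$. This ball is exactly where the Gaussian density increases along rays from $\theta$. The proof is in Section S.6.

## 3 Numerical results

By Theorem 5, a $d$-valid set reaches radius $\rho\sqrt d$ at $N(0,I_d)$ at sample size $n=\exp\{(J(\rho)+o(1))d\}$, and no earlier. The table evaluates this formula; it is not a simulation.

| $\rho$ | 4 | 2 | 1 | 0.5 | 0.1 |
|---|---|---|---|---|---|
| $J(\rho)$ | 0.031 | 0.123 | 0.413 | 0.947 | 2.498 |
| $e^{J(\rho)}$ | 1.03 | 1.13 | 1.51 | 2.58 | 12.16 |

For example, certifying that the mode is no farther from the centre than a typical observation takes about $1.51^d$ observations, to first order in the exponent.

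## 4 Conclusions and Future Directions

We have determined how the optimal size of a confidence set for the mode depends jointly on $n$, $d$ and $\gamma$. The classical rate applies only beyond $n=e^d$. Below that, the size is governed by the tails of the distribution rather than by its peak.

Some questions remain. Theorem 2(b) loses the factor $(\log n)^{1/(d+4)}$, which matters when $n$ is more than doubly exponential in $d$. We do not have sharp constants for $n=O(d)$, or for LC-valid sets at exponential $n$. Finally, membership in the sets of Algorithm 2 and Remark 1 can be checked in polynomial time, but we give no such algorithm for Algorithm 1.

## References

- Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2010). Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.* 23.
- Arias-Castro, E., Qiao, W. and Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. *Electron. J. Stat.* 16.
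- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Brazitikos, S., Giannopoulos, A., Valettas, P. and Vritsiou, B.-H. (2014). *Geometry of Isotropic Convex Bodies.* AMS.
- Cai, T. T., Chen, R. and Zhu, Y. (2024). Estimation and inference for minimizer and minimum of convex functions. *Ann. Statist.* 52.
- Deng, H., Han, Q. and Sen, B. (2023). Inference for local parameters in convexity constrained models. *J. Amer. Statist. Assoc.* 118.
- Diakonikolas, I., Gao, C., Kane, D. M. and Luo, Y. (2026). Adaptive robust confidence sets in high dimensions. arXiv:2610.15723.
- Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS.*
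- Doss, C. R. and Wellner, J. A. (2019). Inference for the mode of a log-concave density. *Ann. Statist.* 47.
- Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* 36.
- Eckle, K., Bissantz, N., Dette, H., Proksch, K. and Einecke, S. (2018). Multiscale inference for a multivariate density with applications to X-ray astronomy. *Ann. Inst. Statist. Math.* 70.
- Edelman, D. (1990). A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. *Amer. Statist.* 44.
- Fradelizi, M. (1997). Sections of convex bodies through their centroid. *Arch. Math.* 69.
- Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII.*
- Genovese, C., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2016). Non-parametric inference for density modes. *J. R. Stat. Soc. B* 78.
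- Has'minskii, R. Z. (1979). Lower bound for the risks of nonparametric estimates of the mode. In *Contributions to Statistics.* Reidel.
- Hengartner, N. W. and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.* 23.
- Klartag, B. (2007). Power-law estimates for the central limit theorem for convex sets. *J. Funct. Anal.* 245.
- Lanke, J. (1974). Interval estimation of a median. *Scand. J. Statist.* 1.
- Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.
- Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.
- Olshen, R. A. and Savage, L. J. (1970). A generalized unimodality. *J. Appl. Probab.* 7.
- Paouris, G. (2006). Concentration of mass on convex bodies. *Geom. Funct. Anal.* 16.
- Paul, M. and Kuchibhotla, A. K. (2025). Finite sample valid confidence sets of mode. arXiv:2503.23711.
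- Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.
- Seregin, A. and Wellner, J. A. (2010). Nonparametric estimation of multivariate convex-transformed densities. *Ann. Statist.* 38.
- Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Probl. Inf. Transm.* 26.
- Wang, H. and Ramdas, A. (2026). E-values and sequential power-one tests for monotonicity and unimodality. arXiv:2604.20612.
- Werner, E. (1994). Illumination bodies and affine surface area. *Studia Math.* 110.

---

# Appendix to "Optimal finite sample confidence sets of mode in high dimensions"

## S.1 Auxiliary results

We write $\varphi_d$ for the standard Gaussian density on $\mathbb R^d$, $\varphi=\varphi_1$, $\sigma$ for the uniform law on the unit sphere, and $\|\cdot\|$ for the operator norm. *Isotropic* means mean zero and identity covariance. Marginals, convolutions and one-dimensional survival functions of log-concave densities are log-concave.

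**Result 1** (Vapnik and Chervonenkis; Boucheron et al., 2005, Theorem 5.1, with Sauer's lemma). Let $\mathcal A$ have VC dimension at most $v$. Each of the two quantities
$$\sup_{A\in\mathcal A}\frac{P(A)-P_n(A)}{\sqrt{P(A)}},\qquad\sup_{A\in\mathcal A}\frac{P_n(A)-P(A)}{\sqrt{P_n(A)}}$$
exceeds $2\sqrt{\{v\log(e+2en/v)+\log(4/\delta)\}/n}$ with probability at most $\delta$.

**Result 2.** Let $X$ have mean zero and a log-concave density $f=e^{-V}$ on $\mathbb R^d$. All constants here are universal.

(a) $\mathbb P(|V(X)-\mathbb EV(X)|\ge td)\le2e^{-t^2d/3}$ for $0<t\le1/2$ (Fradelizi et al., 2016, Corollary 4.4).

(b) If $d=1$, then $f(0)\ge e^{-1}\sup f$ (Fradelizi, 1997) and $\mathbb P(X\ge0)\ge e^{-1}$ (Lovász and Vempala, 2007).

(c) If $X$ is isotropic and the matrix $N$ has $k\le d$ independent copies of $X$ as rows, then $\mathbb E\|N\|\le C\sqrt d$ (Adamczak et al., 2010, Corollary 3.8).

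(d) Let $Z_p$ be the convex body with support function $u\mapsto\|\langle u,X\rangle\|_{L^p}$. If $X$ is isotropic and $2\le p\le\max\{d,2\}$, then $\operatorname{vrad}(Z_p)\le C\sqrt p$ (Paouris, 2006; Brazitikos et al., 2014, Chapter 5).

(e) There is $c_*\in(0,1)$ such that, if $X$ is isotropic, the following holds for all $u$ outside a set of $\sigma$-measure $Ce^{-\sqrt d}$. The ratio of the density of $\langle u,X\rangle$ to $\varphi$ is within $d^{-c_*}$ of $1$ on $[-d^{c_*},d^{c_*}]$ (Klartag, 2007, Theorem 1.4).

(f) If $\nabla^2V\succeq I$, then $\operatorname{Cov}(X)\preceq I$ and $Z_p\subset B_{C\sqrt p}$ for all $p\ge2$ (Bakry et al., 2014, Chapters 4 and 5).

**Result 3** (Nelson's hypercontractivity; Bakry et al., 2014, Chapter 5). If $F\in L^2(\varphi)$ has coefficients $a_m$ in the orthonormal Hermite basis and $0<t\le1$, then $\sum_ma_m^2t^m\le\|F\|^2_{L^{1+t}(\varphi)}$.

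We also use two elementary facts. If $f$ is a density, $\tilde g\ge0$ and $g=\tilde g/\int\tilde g$, then
$$\mathrm{TV}(f,g)\le\|f-\tilde g\|_1,\qquad\mathrm{TV}(f^{\otimes n},g^{\otimes n})\le2\sqrt n\,\|\sqrt f-\sqrt{\tilde g}\|_2. \tag{E.1}$$
If $T\ge0$ and $\tau\ge0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb Ee^{-\tau(T-\mathbb ET)}\le e^{\tau^2\mathbb ET^2/2}. \tag{E.2}$$

## S.2 Proof of Theorem 1

The class $\mathcal A_j$ is closed under homotheties. It consists of non-negativity sets of functions in a vector space of dimension $v_j$, so its VC dimension is at most $v_j$. Apply Result 1 with $\delta=\alpha/4$. For any $P$, the event
$$\mathcal E=\Big\{\big|\sqrt{P_n(A)}-\sqrt{P(A)}\big|\le\varepsilon_j\text{ for all }A\in\mathcal A_j,\ j=1,2\Big\}$$
has probability at least $1-\alpha$. On $\mathcal E$, inequality (4) shows that every $\theta$ about which $P$ is $\gamma$-unimodal belongs to $\widehat{\mathrm{CS}}{}^{(1)}_{n,\alpha}$. For later use, note that on $\mathcal E$ every $\theta\in\widehat{\mathrm{CS}}{}^{(1)}_{n,\alpha}$ satisfies
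$$\sqrt{P(\theta+s(A-\theta))}\ge s^{\gamma/2}\sqrt{P(A)}-4\varepsilon_j\qquad(A\in\mathcal A_j,\ 0<s\le1). \tag{E.3}$$

For Algorithm 2, fix a matrix $N$ and take independent $X,X'$ satisfying (1). Then $|N(X-\theta)|^\gamma=U|NZ|^\gamma$, and likewise for $X'$. Condition on $Z,Z'$. If $NZ=0$ or $NZ'=0$, the pair $(NX,NX')$ is separated about $N\theta$. Otherwise it fails to be separated only if the standard Laplace variable $\log(U/U')$ falls in a given interval of length $2\log s^{-\gamma}$. This has probability at most $1-s^\gamma=\alpha/4$.

By Markov's inequality, more than half of $k$ such pairs fail with probability at most $\alpha/2$. Use this with $N=I$, and then, conditionally on $X_1,\dots,X_{2k}$, with $N=M$. This proves the validity of $\widehat{\mathrm{CS}}{}^{(2)}_{n,\alpha}$. A union bound handles the intersection. $\square$

## S.3 Proof of Theorem 2

From now on both algorithms run at level $\alpha/2$, so $\mathbb P(\mathcal E)\ge1-\alpha/2$. Both are translation equivariant, so we assume $\mathbb EX=0$.

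**Lemma 1.** *Let $(x_i,x_i')$, $i\le k$, be pairs in a Euclidean space. Let $D$ have rows $x_i-x_i'$, and put $Q=k^{-1}\sum_i(|x_i|^2+|x_i'|^2)$ and $\delta=1-s$. If at least $k/2$ pairs are separated about $\vartheta$, then*
$$|\vartheta|^2\le\frac{32}{\delta}\max\Big\{Q,\frac{|D\vartheta|}{\sqrt k}\Big\}.$$

*Proof.* Suppose $|\vartheta|^2>32Q/\delta$. At least $k/4$ separated pairs satisfy $|x|^2+|x'|^2\le4Q\le\delta|\vartheta|^2/8$. For each of them $|x-\vartheta|\ge|\vartheta|/2$, so
$$\frac{\delta|\vartheta|^2}4\le\big||x-\vartheta|^2-|x'-\vartheta|^2\big|\le\frac{\delta|\vartheta|^2}8+2|\langle\vartheta,x-x'\rangle|.$$
Thus at least $k/4$ coordinates of $D\vartheta$ have modulus at least $\delta|\vartheta|^2/16$. $\square$

**Lemma 2.** *Let $u$ be a unit vector, $\bar F(x)=\mathbb P(\langle u,X\rangle\ge x)$, $\Gamma\ge2$ and $H>0$. Suppose that $\bar F(x)\ge(8\Gamma\varepsilon_1)^2$ and $\bar F(x+y)\le e^{-Hy}\bar F(x)$ for all $y\ge0$. Then every $\theta$ satisfying (E.3) has*
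$$\langle u,\theta\rangle\le x+\frac{\log2\Gamma}{\log\Gamma}\cdot\frac{\gamma+2\log\Gamma}{H}.$$

*Proof.* We may assume $t=\langle u,\theta\rangle>x$. Apply (E.3) with $A=\{y:\langle u,y\rangle\ge x\}$ and $s=\Gamma^{-2/\gamma}$:
$$\sqrt{\bar F\big(x+(1-s)(t-x)\big)}\ge\frac{\sqrt{\bar F(x)}}{\Gamma}-4\varepsilon_1\ge\frac{\sqrt{\bar F(x)}}{2\Gamma}.$$
Hence $H(1-s)(t-x)\le2\log2\Gamma$. Finally, $1-s\ge2\log\Gamma/(\gamma+2\log\Gamma)$. $\square$

**Step 1: $n\le C_0d$.** Here $C_0$ is the constant chosen in Step 2. Let $Q_1$ and $Q_2$ be the values of $Q$ for the two groups of pairs in Algorithm 2. The corresponding matrices $D$ are $M$ and $D'M^\top$, where $D'$ is an independent copy of $M$.

Write $D'=\sqrt2\,Y\Sigma^{1/2}$, where $Y$ has iid isotropic log-concave rows. Given $M$, choose a $d\times k$ matrix $O$ with orthonormal columns whose span contains the range of $\Sigma^{1/2}M^\top$. Then $\|D'M^\top\|\le\sqrt2\|YO\|\|M\|$, and the rows of $YO$ are iid isotropic log-concave in $\mathbb R^k$. Result 2(c) and direct calculation give
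$$\mathbb EQ_1\le2d,\quad\mathbb E\|M\|\le C\sqrt d,\quad\mathbb E[Q_2\mid M]\le2k\|M\|^2,\quad\mathbb E\big[\|D'M^\top\|\mid M\big]\le C\sqrt k\|M\|.$$
So with probability at least $1-\alpha/2$ we have $Q_1\le Cd$, $Q_2\le Ckd$ and $\|D'M^\top\|\le C\sqrt{kd}$. We work on the intersection of this event with $\mathcal E$.

In Algorithm 2, $\delta\ge\alpha/(8\gamma)$. Let $\theta$ be in its output. Lemma 1 for the second group gives
$$|M\theta|^2\le C\gamma\max\{kd,\sqrt d\,|M\theta|\}.$$
Since $k\le\gamma$, this yields $|M\theta|\le C\gamma\sqrt d$. Lemma 1 for the first group then gives
$$|\theta|^2\le C\gamma\max\{d,\gamma\sqrt{d/k}\}\le C\gamma^2\sqrt{d/k}.$$
For $4\le n\le C_0d$ this says $|\theta|\le C\gamma b$.

**Step 2: $n>C_0d$.** We have $\varepsilon_1^2\le C(d/n)\log(en/d)$. For $C_0$ large, therefore,
$$p_0:=-2\log(16\varepsilon_1)\ge\max\{2,b^{-2}/2\}.$$
Fix $2\le p\le p_0$ and a unit vector $u$, and choose $x$ with $\bar F(x)=e^{-p}$. Since $\bar F(0)\ge e^{-1}$ and $\log\bar F$ is concave, $x>0$ and Lemma 2 applies with $\Gamma=2$ and $H=(p-1)/x$. Markov's inequality gives $x\le e\|\langle u,X\rangle\|_{L^p}$. Hence
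$$\widehat{\mathrm{CS}}_{n,\alpha}\subset C(1+\gamma/p)Z_p\qquad(2\le p\le p_0). \tag{E.4}$$
Take $p=\min\{p_0,\max(d,2)\}$. Apply Result 2(d) to $\Sigma^{-1/2}X$ and use $\det\Sigma\le1$. This bounds the volume radius by $C\gamma/\sqrt p$. Together with Step 1, it proves the first claim of (a). If $n\le e^d$, then $b\ge(2d)^{-1/2}$ and $\gamma b\le\psi_\gamma$, which proves the second.

**Step 3: part (b).** Strong convexity and integration by parts give
$$|\theta_0|^2\le\mathbb E|X-\theta_0|^2\le\mathbb E\langle X-\theta_0,\nabla V(X)\rangle=d.$$
Now use Result 2(f), with Step 1 or with (E.4) for $p=\min\{p_0,\max(\gamma,2)\}$. Every $\theta\in\widehat{\mathrm{CS}}_{n,\alpha}$ satisfies
$$|\theta-\theta_0|\le C(\gamma b+\sqrt\gamma). \tag{E.5}$$
This is at most $C\psi_\gamma$ if $n\le e^d$ or $\gamma\ge2d$.

Suppose $n>e^d$ and $\gamma<2d$. Then (E.5) is at most $C\sqrt d$. Move the origin to $\theta_0$, and put $r=C_1\sqrt d\,(\log n/n)^{1/(d+4)}$. If $\kappa r^2>d$, then (E.5) already proves (b).

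Let $\kappa r^2\le d$, and suppose some $\theta\in\widehat{\mathrm{CS}}_{n,\alpha}$ has $|\theta|\ge5\sqrt\kappa\,r+3\sqrt{\gamma-d}$. For $x\in B_r$,
$$V\big((\theta+x)/2\big)-V(0)\ge(|\theta|-r)^2/8\ge2\kappa r^2+(\gamma-d)\log2.$$
With $m_0=e^{-V(0)}\operatorname{vol}(B_r)$, it follows that
$$P\big((\theta+B_r)/2\big)\le2^{-\gamma}m_0e^{-2\kappa r^2},\qquad P(B_r)\ge m_0e^{-\kappa r^2/2}.$$
Apply (E.3) with $A=B_r$ and $s=1/2$:
$$4\varepsilon_2\ge2^{-\gamma/2}\sqrt{m_0}\,\big(e^{-\kappa r^2/4}-e^{-\kappa r^2}\big)\ge\tfrac34(2e)^{-d}\sqrt{m_0}\,r^2.$$
Strong convexity gives $e^{-V(0)}\ge(2\pi)^{-d/2}$, and $\operatorname{vol}(B_r)\ge(2r/\sqrt d)^d$. Thus $\varepsilon_2^2\ge c^dC_1^{d+4}d^2(\log n)/n$. But $\varepsilon_2^2\le Cd^2(\log n)/n$ by definition. This is a contradiction for large $C_1$, and (b) follows. $\square$

## S.4 Proof of Theorem 3

Put $m=\mathbb EV(X)-\eta d/2$ and $K=\{V\le m+\eta d\}$. The set $K$ is compact and convex with non-empty interior. Let $\tilde V=\max\{V,m\}$ on $K$ and $\tilde V=+\infty$ elsewhere. Define
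$$W(x)=\inf\big\{m+s(\tilde V(y)-m):\ x=\theta+s(y-\theta),\ y\in K,\ 0\le s\le1\big\}.$$
This is the lower boundary of the convex hull of the epigraph of $\tilde V$ and the point $(\theta,m)$. So $W$ is convex and $W\ge m=W(\theta)$. Let $g$ be proportional to $e^{-W}$. It is log-concave and maximised at $\theta$.

**The function $W$ on a ray.** Fix a unit vector $u$. Write $V(r)$ for $V(\theta+ru)$, $r>0$, and similarly for $\tilde V$ and $W$. With $q(r)=(\tilde V(r)-m)/r$,
$$W(r)=m+r\inf_{r'\ge r}q(r').$$
The function $q$ is lower semicontinuous and infinite for large $r$, and its sublevel sets are intervals. If $q$ attains a finite minimum, let $r_*$ be its largest minimiser. Otherwise $q$ is non-decreasing, and we set $r_*=0$. In both cases $W=\tilde V$ for $r\ge r_*$. If $r_*>0$, then
$$W(r)=m+ar/r_*\quad(r\le r_*),\qquad a=\tilde V(r_*)-m\in[0,\eta d].$$
Let $D$ be the union over $u$ of the segments $\{\theta+ru:0<r<r_*\}$. Regard $S$ as a function on $\mathbb R^d$, so that $S=rV'(r)$ on the ray, and put
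$$\mathcal B=\{|V-\mathbb EV(X)|\ge\eta d/2\}\cup\{S\le\eta d\}.$$

**The inclusion $D\subset\mathcal B$.** Let $0<r<r_*$. If $V(r)\le m$ or $V'(r)\le0$, the point lies in $\mathcal B$. Otherwise $m<V(r)\le V(r_*)\le m+\eta d$. Convexity and $q(r_*)\le q(r)$ then give
$$V'(r)(r_*-r)\le V(r_*)-V(r)\le(V(r)-m)\frac{r_*-r}{r}.$$
Hence $rV'(r)\le\eta d$, and the point again lies in $\mathcal B$.

**The mass of $e^{-W}$ on $D$.** Since $1-r/r_*\le\log(r_*/r)$, we have $e^{-W(r)}\le e^{-V(r_*)}(r_*/r)^a$ for $r<r_*$. Also $a\le d/2$. Therefore
$$\int_0^{r_*}e^{-W(r)}r^{d-1}\,dr\le\frac2d\,e^{-V(r_*)}r_*^d=\frac2d\int_0^{r_*}\big(d-rV'(r)\big)e^{-V(r)}r^{d-1}\,dr.$$
Integrating over $u$ gives
$$\int_De^{-W}\le2\,\mathbb P(X\in\mathcal B)+\frac2d\,\mathbb E\max\{-S,0\}.$$

**Conclusion.** Up to the single point $\theta$, we have $e^{-W}=f$ off $\mathcal B$ and $e^{-W}\le f$ on $\mathcal B\setminus D$. Thus
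$$\|f-e^{-W}\|_1\le3\,\mathbb P(X\in\mathcal B)+\frac2d\,\mathbb E\max\{-S,0\}.$$
Result 2(a) with $t=\eta/2$ and (E.1) complete the proof. $\square$

## S.5 Proof of Theorem 4

Fix a valid set $\widehat{\mathrm{CS}}$. Call a law *admissible for $\theta$* if the relevant part of Definition 1 requires coverage of $\theta$ under it.

### S.5.1 From testing to volume

**Lemma 3.** *Let $0<\operatorname{vol}(T)<\infty$. Suppose each $\theta\in T$ has an admissible law $Q_\theta$ with $\mathrm{TV}(P^{\otimes n},Q_\theta^{\otimes n})\le\alpha/2$. Then, under $P$, $\operatorname{vol}(\widehat{\mathrm{CS}})\ge\operatorname{vol}(T)/4$ with probability at least $1-2\alpha$.*

*Proof.* By Fubini's theorem, $\mathbb E\operatorname{vol}(T\setminus\widehat{\mathrm{CS}})\le\frac32\alpha\operatorname{vol}(T)$. Apply Markov's inequality. $\square$

The next lemma is the classical local perturbation of the peak (Has'minskii, 1979). We use the flattening version, as in Cai, Chen and Zhu (2024), and track the dimension.

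**Lemma 4.** *Let $P$ have density $f=e^{-V}$, with $V$ convex and $\nabla V$ $L$-Lipschitz. With probability at least $1-2\alpha$, an LC-valid set has volume radius at least $cL^{-1/2}\sqrt d\,n^{-1/(d+4)}$.*

*Proof.* Put $R=c_2L^{-1/2}\sqrt d\,n^{-1/(d+4)}$. Let $x_*$ minimise $V$, and put $K_t=\{V\le V(x_*)+t\}$. Since $V(x)\le V(x_*)+L|x-x_*|^2/2$, we have $\sup f\le(L/2\pi)^{d/2}$ and $K_{LR^2/2}\supset x_*+B_R$.

Let $t\in[0,LR^2/2]$ be smallest with $\operatorname{vol}(K_t)\ge\operatorname{vol}(B_R)$. By continuity, either $t=0$ or equality holds. The function $\tilde g=\min\{f,e^{-t}\sup f\}$ is log-concave and maximised at every point of $K_t$. Using $\operatorname{vol}(B_R)\le(2\pi eR^2/d)^{d/2}$, we get for small $c_2$
$$\|\sqrt f-\sqrt{\tilde g}\|_2^2\le\frac{t^2}4\operatorname{vol}(B_R)\sup f\le\frac{c_2^4d^2(ec_2^2)^{d/2}}{n}\le\frac{\alpha^2}{16n}.$$
Apply (E.1) and Lemma 3 with $T=K_t$. $\square$

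### S.5.2 Hiding an exponential tail

For a density $h$ on $\mathbb R$ and a unit vector $u$, let
$$f_u(x)=\varphi_d(x)\,\frac{h(\langle u,x\rangle)}{\varphi(\langle u,x\rangle)}.$$
We use two choices of $h$, each with a parameter $\lambda$ and an associated number $N$.

- **(i)** For $\lambda>0$, $h$ is the density of $G+\zeta/\lambda$. Here $G$ is standard normal and $\zeta+1$ is an independent standard exponential. Put $N=n\lambda^{-4}$.
- **(ii)** For $\lambda\ge1$, $h=\varphi e^w/Z$ is Huber's density, where $w(y)=(|y|-\lambda)_+^2/2$ and $Z\ge1$ is the normalising constant. Put $N=ne^{-\lambda^2/2}$.

In both cases $h$ is positive, continuously differentiable and log-concave, has mean zero, and satisfies $-h'/h\le\lambda$.

Let $I_n=n\,\mathrm{KL}(h\|\varphi)$. In case (i), convexity of the divergence gives $I_n\le n/(2\lambda^2)$. In case (ii), put $\epsilon=e^{-\lambda^2/2}$ and $\Delta_j=\{y:j\le|y|-\lambda<j+1\}$ for $j\ge0$. Since $\varphi(y)e^{w(y)}=\varphi(\lambda)e^{-\lambda(|y|-\lambda)}$ for $|y|\ge\lambda$,
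$$\int_{\Delta_j}\varphi e^w\le\epsilon e^{-j},\qquad\mathbb E_h[w+w^2]\le C\epsilon,\qquad I_n\le CN. \tag{E.6}$$

**Lemma 5.** *There is $c_1\in(0,1]$, depending only on $\alpha$, such that in both cases $N\le c_1d$ implies*
$$\mathrm{TV}\Big(\varphi_d^{\otimes n},\int f_u^{\otimes n}\,d\sigma(u)\Big)\le\alpha/4.$$

*Proof.* The ratio $h/\varphi$ is not square integrable, so we use a truncated second moment, in the spirit of Perry et al. (2018). Let $\Lambda$ be the likelihood ratio of the mixture to $\varphi_d^{\otimes n}$. Let $\omega=\langle u,u'\rangle$ for independent $u,u'\sim\sigma$. For each $K\ge1$ we construct $0\le\Lambda_K\le\Lambda$ such that, under $\varphi_d^{\otimes n}$,
$$\mathbb E\Lambda_K\ge1-C/K^2,\qquad\mathbb E\Lambda_K^2\le\mathbb E\exp\big(2K\sqrt N|\omega|+CN\omega^2\big). \tag{E.7}$$

To see that this suffices, note that
$$\mathbb E|\Lambda-1|\le(1-\mathbb E\Lambda_K)+(\mathbb E\Lambda_K^2-2\mathbb E\Lambda_K+1)^{1/2}.$$
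The even moments of $\sqrt d\,\omega$ are at most those of $G$, so $\mathbb Ee^{td\omega^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Also $2\sqrt N|\omega|\le\sqrt{c_1}(1+d\omega^2)$. For fixed $K$, the second bound in (E.7) therefore tends to $1$ as $c_1\to0$, uniformly in $n$ and $d$. Choose $K$ large and then $c_1$ small.

*Case (i).* Under the mixture, the $i$th observation is a standard Gaussian vector plus $\zeta_iu/\lambda$. Obtain $\Lambda_K$ by restricting the latent vector $\zeta\in\mathbb R^n$ to $A=\{|\zeta|^2\le n+K\sqrt n\}$. Chebyshev's inequality gives the first part of (E.7). For an independent copy $\zeta'$,
$$\mathbb E\Lambda_K^2=\mathbb E\big[e^{\omega\langle\zeta,\zeta'\rangle/\lambda^2}\mathbf 1_A(\zeta)\mathbf 1_A(\zeta')\big].$$
Condition on $\omega$. Put $\tau=|\omega|/\lambda^2$ and $T_i=\zeta_i^2+\zeta_i'^2-\operatorname{sign}(\omega)\zeta_i\zeta_i'$. The $T_i$ are iid and non-negative, with mean $2$ and bounded second moment. On $A\times A$ the exponent is at most $2\tau K\sqrt n-\tau\sum_i(T_i-2)$. Now (E.2) gives the second part of (E.7).

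*Case (ii).* Put $\mu=\mathbb E_hw$. Let $\Lambda_u$ be the likelihood ratio of $f_u^{\otimes n}$, and define
$$A_u=\Big\{\sum_iw(\langle u,X_i\rangle)\le n\mu+K\sqrt N\Big\},\qquad\Lambda_K=\int\Lambda_u\mathbf 1_{A_u}\,d\sigma(u).$$
Chebyshev's inequality and (E.6) give the first part of (E.7).

Fix $u,u'$ and put $\tau=|\omega|$. Then
$$\Lambda_u\mathbf 1_{A_u}\le e^{\tau K\sqrt N}\prod_iF(\langle u,X_i\rangle),\qquad F=Z^{-1}e^{\tau\mu}e^{(1-\tau)w},$$
and likewise for $u'$. It remains to show that, for standard normal $G,G'$ with correlation $\omega$,
$$\mathbb EF(G)F(G')\le e^{C\epsilon\tau^2}. \tag{E.8}$$

By (E.2) and (E.6), $\mathbb EF(G)=\mathbb E_he^{-\tau(w-\mu)}\le e^{C\epsilon\tau^2}$. To bound the covariance, write
$$F=Z^{-1}e^{\tau\mu}\Big(1+\sum_{j\ge0}F_j\Big),\qquad F_j=\big(e^{(1-\tau)w}-1\big)\mathbf 1_{\Delta_j}.$$
Each $F_j$ is bounded, non-negative and even. Its Hermite coefficients $a_{jm}$ therefore vanish at $m=1$, and
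$$\operatorname{Cov}\big(F_j(G),F_l(G')\big)=\sum_{m\ge2}a_{jm}a_{lm}\omega^m\le\nu_j\nu_l,\qquad\nu_j^2=\sum_{m\ge2}a_{jm}^2\tau^m.$$

Let $\tau_j=\max\{\tau,(j+1)^{-2}\}$. We have $(1-\tau)(1+\tau_j)\le1+(j+1)^{-2}$, and $w\le(j+1)^2/2$ on $\Delta_j$. By (E.6),
$$\mathbb EF_j(G)^{1+\tau_j}\le\sqrt e\,\epsilon e^{-j}\le1.$$
Since $2/(1+\tau_j)\ge1$, Result 3 gives
$$\nu_j^2\le(\tau/\tau_j)^2\,\|F_j\|^2_{L^{1+\tau_j}(\varphi)}\le\tau^2(j+1)^4\sqrt e\,\epsilon e^{-j}.$$
Thus $\sum_j\nu_j\le C\tau\sqrt\epsilon$. By monotone convergence and $Z^{-1}e^{\tau\mu}\le C$, we get $\mathbb EF(G)F(G')\le(\mathbb EF(G))^2+C\epsilon\tau^2$. This proves (E.8). $\square$

**Lemma 6.** *Suppose $N\le c_1d$. Suppose that for every unit $u$ and $0\le t\le R$ there is a law $Q$, admissible for $tu$, with $\mathrm{TV}(f_u^{\otimes n},Q^{\otimes n})\le\alpha/4$. Then, under $N(0,I_d)$,*
$$\operatorname{vrad}(\widehat{\mathrm{CS}})\ge Re^{-C(I_n+1)/d}\qquad\text{with probability at least }1-2\alpha.$$

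*Proof.* Draw $\theta$ uniformly from $B_R$, put $u=\theta/|\theta|$, and draw the sample from $f_u$. Let $\Lambda_u$ be the likelihood ratio of $f_u^{\otimes n}$ to $\varphi_d^{\otimes n}$. Put $t_0=4(I_n+1)/\alpha$ and
$$\mathcal V=\big\{\operatorname{vol}(\widehat{\mathrm{CS}})\le\tfrac\alpha4e^{-t_0}\operatorname{vol}(B_R)\big\}.$$
Under this joint law we have three bounds.

- $\mathbb P(\theta\notin\widehat{\mathrm{CS}})\le5\alpha/4$, by validity.
- $\mathbb P(\log\Lambda_u>t_0)\le\alpha/4$, because $\mathbb E(\log\Lambda_u)_+\le I_n+1$.
- $\mathbb P(\mathcal V,\ \theta\in\widehat{\mathrm{CS}},\ \log\Lambda_u\le t_0)\le\alpha/4$, by changing measure to a Gaussian sample independent of $\theta$.

So $\mathcal V$ has probability at most $7\alpha/4$ under the mixture. By Lemma 5 it has probability at most $2\alpha$ under the Gaussian. $\square$

**Lemma 7.** *Let $\theta=tu$ with $t\ge0$.*

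*(a) If $0<\eta\le1/3$ and $t\lambda\le(1-3\eta)d$, there is a log-concave density $g$ maximised at $\theta$ with $\mathrm{TV}(f_u,g)\le11e^{-\eta^2d/12}$.*

*(b) If $t\lambda\le\gamma-d-1$, then $f_u$ is $\gamma$-unimodal about $\theta$.*

*Proof.* Write $h=e^{-v}$, $f_u=e^{-V}$ and $x=yu+x_\perp$ with $x_\perp\perp u$. Convexity and Result 2(b) give $yv'(y)\ge v(y)-v(0)\ge-1$. Since $v'\le\lambda$,
$$S=\langle x-\theta,\nabla V(x)\rangle=|x_\perp|^2+(y-t)v'(y)\ge|x_\perp|^2-1-t\lambda.$$
In case (b), $S\ge d-\gamma$ everywhere. So $r^{d-\gamma}f_u$ is non-increasing along every ray from $\theta$.

In case (a), we may assume $\eta d\ge2$, since otherwise the bound exceeds one. Then $S\ge-d$. The variable $|X_\perp|^2$ is $\chi^2_{d-1}$, so the standard lower tail bound gives
$$\mathbb P(S\le\eta d)\le\mathbb P(\chi^2_{d-1}\le d-1-\eta d)\le e^{-\eta^2d/4}.$$
Apply Theorem 3. $\square$

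### S.5.3 Proof of part (a)

If $n\le2d$, use choice (i) with $\lambda^4=n/(c_1d)$. If $n>2d$, use choice (ii) with $\lambda^2=2\log\{n/(c_1d)\}$. In both cases $N=c_1d$, $I_n\le Cd$ and $1/\lambda\ge cb$.

*LC-valid sets.* Choose $d_0=d_0(\alpha)$ so that $11e^{d/400-d/192}\le\alpha/4$ for $d\ge d_0$. Suppose $d\ge d_0$ and $n\le e^{d/400}$. Lemma 7(a) with $\eta=1/4$ verifies the hypothesis of Lemma 6 for $R=d/(4\lambda)$. This gives volume radius at least $c\,db=c\psi$. In all other cases $\psi\le C\sqrt d\,n^{-1/(d+4)}$, and Lemma 4 applies.

*$\gamma$-valid sets.* It suffices to treat the largest of the three terms in (3). The term $\psi$ has just been handled.

For $\varphi_d$ we have $\langle x-\theta,x\rangle\ge-|\theta|^2/4$. So $\varphi_d$ is $\gamma$-unimodal about every $\theta$ with $|\theta|\le2\sqrt{\gamma-d}$, and Lemma 3 gives the term $\sqrt{\gamma-d}$.

If $\gamma-d\ge2$, Lemmas 6 and 7(b) with $R=(\gamma-d-1)/\lambda$ give the term $(\gamma-d)b$. If $\gamma-d<2$, that term is at most $2\psi$ when $n\le d$, and at most $2\sqrt{\gamma-d}$ when $n>d$. It is then covered by the other two. $\square$

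### S.5.4 Proof of part (b)

Let $x_*$ minimise $V$. From $V(x-a)\le V(x)-\langle a,\nabla V(x)\rangle+L|a|^2/2$ and $\int e^{-V(x-a)}dx=1$, we get
$$\mathbb Ee^{\langle a,\nabla V(X)\rangle}\le e^{L|a|^2/2},\qquad\text{and hence}\qquad\mathbb E\langle a,\nabla V(X)\rangle^2\le L|a|^2. \tag{E.9}$$
Integration by parts gives $\mathbb E\langle X-\mathbb EX,\nabla V(X)\rangle=d$. By Cauchy–Schwarz and $\Sigma\preceq I$, we have $\mathbb E|\nabla V(X)|^2\ge d$, and so $L\ge1$. Smoothness gives $V-V(x_*)\ge|\nabla V|^2/(2L)$. Therefore $\mathbb EV(X)-V(x_*)\ge d/(2L)$.

Let $|\theta-x_*|\le R:=c_3L^{-3/2}d/\sqrt{\log(en)}$, with $c_3\le1$. Put $T=\langle\theta-x_*,\nabla V(X)\rangle$ and $\eta=1/(8L)$. By convexity, $S\ge V(X)-V(x_*)-T$. Result 2(a) and (E.9) give
$$\begin{aligned}\pi_0:=\mathbb P(S\le\eta d)&\le\mathbb P\Big(V(X)\le\mathbb EV(X)-\frac d{4L}\Big)+\mathbb P\Big(T\ge\frac d{8L}\Big)\\&\le2e^{-d/(48L^2)}+(en)^{-1/(128c_3^2)}.\end{aligned}$$
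Since $-S\le T$, we also have $\mathbb E\max\{-S,0\}\le\sqrt L\,R\sqrt{\pi_0}\le d\sqrt{\pi_0}$.

Suppose $\log(en)\le c_4d/L^2$. If $c_3$ and $c_4$ are small enough, Theorem 3 gives a log-concave density maximised at $\theta$ within total variation $\alpha/(2n)$ of $P$. Lemma 3 then bounds the volume radius below by $R/4$. For $n\ge d^2$ we have $\log(en)\le2\log(en/d)$, so $R\ge cL^{-3/2}\psi$.

Suppose instead that $\log(en)>c_4d/L^2$. Since $n\ge d^2$, we have $\psi\le CL\sqrt d\,n^{-1/(d+4)}$, and Lemma 4 completes the proof. $\square$

## S.6 Proof of Theorem 5

Put $\ell=\log(n/d)$ and $R=R_{n,d}$. By passing to subsequences, it suffices to treat the cases $\ell=o(d)$ and $\liminf\ell/d>0$. The upper bounds are proved on the event $\mathcal E$.

### S.6.1 The case $\ell=o(d)$

Here $R\sim d/\sqrt{2\ell}$ and $\log\varepsilon_1^{-2}=\ell-O(\log\ell)$.

*Upper bounds.* Take $\Gamma=\ell$, and define $x>0$ by $\varphi(x+1)=2(8\Gamma\varepsilon_1)^2$. Then $x\sim\sqrt{2\ell}$. Call $u$ *good* if the log-concave density $p_u$ of $\langle u,X\rangle$ satisfies $\frac12\le p_u/\varphi\le\frac32$ on $[0,x+1]$.

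For good $u$ we have $\bar F(x)\ge\varphi(x+1)/2=(8\Gamma\varepsilon_1)^2$. Moreover,
$$\log p_u(x-1)-\log p_u(x)\ge x-\tfrac12-\log3\ge x-2.$$
By concavity, $\log p_u$ decreases at rate at least $x-2$ on $[x,\infty)$. So Lemma 2 applies with $H=x-2$. Since $x^2=o(d)$, it gives
$$\sup_{\theta\in\widehat{\mathrm{CS}}_{n,\alpha}}\langle u,\theta\rangle\le(1+o(1))R\qquad\text{uniformly over good }u.$$
For the Gaussian every $u$ is good, which proves (a).

For (c), centre $P$. By Result 2(e), the directions that are not good have measure at most $Ce^{-\sqrt d}$. In those directions, (E.4) with $p=2$ bounds the supremum by $Cd$. Urysohn's inequality states that the volume radius of a compact convex set is at most the $\sigma$-average of its support function. Applied to the closed convex hull of $\widehat{\mathrm{CS}}_{n,\alpha}$, it gives the bound $(1+o(1))R+Cde^{-\sqrt d}$. This proves (c).

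*Lower bound.* Use choice (ii) with $\lambda^2=2(\ell+\log\ell)$. Then $N=d/\ell$, so both $N$ and $I_n$ are $o(d)$. Since $\log n=o(d)$, we can let $\eta\to0$ slowly enough that $ne^{-\eta^2d/12}\to0$. By Lemmas 6 and 7(a), with probability at least $1-2\alpha$, an LC-valid set has volume radius at least
$$\frac{(1-3\eta)d}{\lambda}\,e^{-o(1)}=(1-o(1))R.$$

### S.6.2 The case $\liminf\ell/d>0$

Let $P=N(0,I_d)$. For $a\in\mathbb R^d$, let $T_a=\{x:|x|^2\le\langle a,x\rangle\}$ be the ball with diameter $[0,a]$. We first show that, for $|a|=\rho\sqrt d$ and uniformly over $\rho$ in bounded subsets of $(0,\infty)$,
$$\log\{\rho^4P(T_a)\}=-(d+4)J(\rho)+o(d). \tag{E.10}$$

By scaling,
$$P(T_a)=\Big(\frac{d\rho^2}{2\pi}\Big)^{d/2}\int_{T_{e_1}}e^{-d\rho^2|y|^2/2}\,dy.$$
Use the cylindrical coordinates $y_1$ and $r=|y-y_1e_1|$, in which $T_{e_1}=\{r^2\le y_1(1-y_1)\}$. Laplace's method gives
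$$\frac1d\log P(T_a)-\log\rho\ \longrightarrow\ \frac12+\max\Big\{\log r-\frac{\rho^2}2(y_1^2+r^2)\Big\},$$
where the maximum is over $T_{e_1}$. Both sides are $\frac12$-Lipschitz in $\rho^2$. So on bounded sets the convergence is uniform and the limit is bounded.

For given $r$ the best $y_1$ is the smallest feasible one, so the maximum lies on the boundary. It equals
$$\max_{0<y<1}\ \tfrac12\log\{y(1-y)\}-\tfrac12\rho^2y.$$
The maximiser solves $\rho^2y(1-y)=1-2y$. This gives $y=(1-e^{-2z})/2$ with $\sinh2z=2/\rho^2$. Substituting, the limit equals $-z+\frac12\tanh z-\log\rho=-J(\rho)-\log\rho$. Since this limit is bounded, (E.10) follows.

From now on let $\rho=R/\sqrt d$. It is bounded, and $(d+4)J(\rho)=\ell$. Also
$$\frac{dJ}{d\log\rho}=-\big(1-\tfrac12\operatorname{sech}^2z\big)\tanh2z$$
is negative and bounded away from zero for bounded $\rho$. Fix $\delta\in(0,1)$. By (E.10), there is $c_\delta>0$ such that, for large $d$,
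$$\begin{aligned}\rho^4P(T_a)&\ge e^{c_\delta d}/n&&\text{if }|a|=(1+\delta)R,\\ \rho^4P(T_a)&\le e^{-c_\delta d}/n&&\text{if }|a|\le(1-\delta)R.\end{aligned} \tag{E.11}$$
The second line also uses that $P(T_a)$ increases with $|a|$.

*Upper bound.* Suppose $\theta\in\widehat{\mathrm{CS}}_{n,\alpha}$ and $|\theta|\ge(1+2\delta)R$. Put $a=(1+\delta)R\,\theta/|\theta|$ and $s=1-1/d$. For $x\in T_a$ we have $\langle x,\theta-x\rangle\ge0$ and $|\theta-x|\ge\delta R$. Hence $|\theta+s(x-\theta)|^2\ge|x|^2+\delta^2\rho^2/d$, and
$$P\big(\theta+s(T_a-\theta)\big)\le s^de^{-\delta^2\rho^2/(2d)}P(T_a).$$
By (E.3) and (E.11), for large $d$,
$$\varepsilon_2^2\ge c\,\delta^4d^{-2}\rho^4P(T_a)\ge c\,\delta^4d^{-2}e^{c_\delta d}/n.$$
This contradicts $\varepsilon_2^2\le Cd^2(\log n)/n=e^{o(d)}/n$. So $\widehat{\mathrm{CS}}_{n,\alpha}\subset B_{(1+2\delta)R}$.

*Lower bound.* For $|\theta|\le(1-\delta)R$, define
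$$\tilde g(x)=\sup_{t\ge1}\varphi_d\big(\theta+t(x-\theta)\big).$$
This function is non-increasing along rays from $\theta$. On the ray $\theta+ru$, the Gaussian density increases up to $r_*=\max\{-\langle\theta,u\rangle,0\}$ and decreases afterwards. The increasing part is exactly the part of the ray in $T_\theta$. Thus $\tilde g=\varphi_d$ off $T_\theta$, and $\tilde g$ is constant for $0\le r\le r_*$.

Integration by parts on each ray gives
$$\int(\tilde g-\varphi_d)=\frac1d\,\mathbb E\big(\langle\theta,X\rangle-|X|^2\big)_+\le\frac{|\theta|^2}{4d}P(T_\theta).$$
On $T_\theta$ we have $\varphi_d/\tilde g\ge e^{-|\theta|^2/2}$. Therefore
$$\|\sqrt{\tilde g}-\sqrt{\varphi_d}\|_2^2\le\int(\tilde g-\varphi_d)\Big(1-\sqrt{\varphi_d/\tilde g}\Big)\le\frac{|\theta|^4}{16d}P(T_\theta).$$
By (E.11) this is $o(1/n)$, uniformly in $\theta$. The normalisation of $\tilde g$ is $d$-unimodal about $\theta$. By (E.1) and Lemma 3, a $d$-valid set has volume radius at least $4^{-1/d}(1-\delta)R$ with probability at least $1-2\alpha$.

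Since $\delta$ was arbitrary, (a) and (b) follow. $\square$
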